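# Which Variables Can the Lasso Select in a Causal Network?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, from the causal graph alone, which variables the lasso can select when it predicts a target $T$. The answer is a set $H(T)$, the *hull* of $T$, which is generated from the parents and children of $T$ by two closure rules and is computable in polynomial time. In every positive discrete Bayesian network, the population lasso with one penalty group per feature selects only members of $H(T)$. This holds at every penalty level and for general convex losses. Conversely, every graph carries an open set of distributions in which the lasso selects all of $H(T)$ at once.

The ordinary lasso in linear Gaussian networks is also confined to the hull. It stays inside the Markov blanket for all parameter values exactly when three explicit kinds of subgraph are absent. With a ridge term and a small lasso penalty, every variable connected to the target is generically selected.

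**Keywords:** Markov blanket, feature selection, lasso, irrepresentable condition, Bayesian networks

## 1. Introduction

This paper asks where in a causal network the output of a non-causal feature selector can lie. Aliferis et al. (2010a) measured the graph distance between a target and the features chosen for it. Penalized predictors, including the elastic net, predicted well while returning variables spread across the network. The authors concluded that such feature sets have no consistent causal reading.

That finding leaves open whether the graph places any limit on the output. We show that for the lasso it does, and we find the exact limit. The direction of the edges matters, and colliders act as barriers that can open one after another. Depending on the graph, the limit may be the Markov blanket, the whole network, or a set in between.

Section 2 reviews earlier work and Section 3 gives definitions. Section 4 introduces the hull and shows that it is exactly the set of selectable variables in discrete networks. Section 5 treats Gaussian networks and the elastic net. Section 6 discusses the findings. The two longer proofs are in the Appendix.

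## 2. Background

### 2.1 Causal interpretation of non-causal feature selection

Under suitable conditions on the learner and the loss, the Markov blanket solves the feature selection problem (Tsamardinos and Aliferis, 2003). Weight-based selection with support vector machines need not find it, even in the sample limit (Hardin et al., 2004; Statnikov et al., 2006). Aliferis et al. (2010b) discuss *information synthesis*, in which a remote variable attracts a selector by combining signals that arrive along several paths. The configuration (O1) in Section 5 is an instance of that idea. Yu et al. (2018) interpret mutual-information filters as approximations to Markov blanket discovery.

### 2.2 Conditions for correct selection by the lasso

Support recovery by the lasso (Tibshirani, 1996) is governed by the irrepresentable condition (Meinshausen and Bühlmann, 2006; Zhao and Yu, 2006). Analogues hold for the group lasso and sparse additive models (Bach, 2008; Ravikumar et al., 2009). These are numerical conditions on the unknown distribution.

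The closest structural guarantees that we know concern undirected graphs. Meinshausen and Bühlmann observe that their condition holds when the graph has no cycles. Loh and Wainwright (2013) show that the inverse covariance matrix of a discrete model reflects the graph when the separators of its junction tree are single vertices. In the other direction, Bento and Montanari (2009) give Ising models on which penalized logistic regression fails.

### 2.3 Open problem and focus of paper

To our knowledge, earlier work does not identify the selectable variables for a general causal graph. Nor does it give a necessary and sufficient graphical condition for the lasso to stay inside the Markov blanket. We provide both. Our upper bound uses the standard primal-dual witness argument (Wainwright, 2009). The matching construction follows a directed variant of Whitney's (1932) ear decomposition.

## 3. Notation and definitions

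Let $G$ be a directed acyclic graph on $\boldsymbol V$ with target $T$. The other vertices are *features*. We write $PC(T)$ for the parents and children of $T$. The Markov blanket $MB(T)$ also contains the spouses of $T$, that is, the other parents of its children. We assume $PC(T)\neq\emptyset$.

A *path* has distinct vertices and may traverse edges in either direction. A *collider* on a path or cycle is a vertex that two of its edges point into. The *family* of a vertex consists of that vertex and its parents. The *moral graph* joins any two vertices that share a family. Every vertex counts as its own ancestor. For random variables, $\langle g,h\rangle=E[gh]$ and $\|g\|^2=\langle g,g\rangle$.

**Definition 1: Networks.** A *discrete network* on $G$ is a strictly positive distribution on finite state spaces that factorizes according to $G$. A *Gaussian network* on $G$ is a system of linear structural equations with independent centered Gaussian errors of positive variance.

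**Definition 2: Lasso.** For $\lambda>0$, the population lasso minimizes

$$L(f)=E\,\ell(T,f)+\lambda\sum_{X\neq T}\|f_X\|,\qquad f=c+\sum_{X\ne T}f_X(X),\qquad Ef_X=0 .$$

A feature $X$ is *selected* if $f_X\neq0$ in some minimizer.

- In a discrete network, $f_X$ is any centered function of $X$. The loss $\ell(T,s)$ is nonnegative and convex in $s$, and $E\ell(T,s)\to\infty$ as $|s|\to\infty$. This is the standardized group lasso for categorical features (Yuan and Lin, 2006). For binary features it is the ordinary standardized lasso.
- In a Gaussian network, $f_X$ is a multiple of $X$ and $\ell(T,s)=\frac12(T-s)^2$. This is the ordinary standardized lasso.

We use four standard facts.

**Property 1** (Lauritzen et al., 1990). Let $\boldsymbol A,\boldsymbol B,\boldsymbol S$ be disjoint. If $\boldsymbol S$ separates $\boldsymbol A$ from $\boldsymbol B$ in the moral graph of the subgraph induced by the ancestors of $\boldsymbol A\cup\boldsymbol B\cup\boldsymbol S$, then $\boldsymbol A$ and $\boldsymbol B$ are independent given $\boldsymbol S$.

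**Property 2** (Meek, 1995; Spirtes et al., 2000). Almost every Gaussian network on $G$ is faithful to $G$. So is almost every discrete network with given state spaces of size at least two.

**Property 3** (optimality conditions). A predictor $f$ minimizes $L$ if and only if there is a centered function $r$ of the variables, with $-r\in\partial_s\ell(T,f)$ pointwise, such that $u_X=E[r\mid X]$ satisfies

$$\|u_X\|\le\lambda,\qquad \langle u_X,f_X\rangle=\lambda\|f_X\|\qquad\text{for every feature }X. \tag{1}$$

**Property 4** (continuity). Suppose finite convex functions on $\mathbb R^d$ converge pointwise to a finite function whose set of minimizers is nonempty and compact. Then their minimizers approach that set.

When applying Property 4, we parameterize $f_X$ by its differences from its value at a reference state. The parameter space then does not depend on the distribution.

## 4. The hull of a target

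### 4.1 Definition and computation

**Definition 3: Closed set, ear.** A set $\boldsymbol Z\subseteq\boldsymbol V$ is *closed* if it satisfies two rules.

- **(C1)** If a member of $\boldsymbol Z$ has a parent in $\boldsymbol Z$, then all its parents are in $\boldsymbol Z$.
- **(C2)** Every path with at most one collider and both endpoints in $\boldsymbol Z$ lies in $\boldsymbol Z$.

An *ear* of $\boldsymbol Z$ is a path with at most one collider, both endpoints in $\boldsymbol Z$, and a nonempty interior disjoint from $\boldsymbol Z$. Rule (C2) holds exactly when there is no ear.

**Definition 4: Hull.** Intersections of closed sets are closed, so there is a smallest closed set containing $\{T\}\cup PC(T)$. Its features form the *hull* $H(T)$.

Rule (C1) gives $MB(T)\subseteq H(T)$. The following procedure computes the hull, because it adds only forced vertices and stops at a closed set.

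**Algorithm 1.** Start with a list $\boldsymbol Z$ containing $T$ and then $PC(T)$. Repeatedly perform the first applicable step.

- **Step A.** If $P\to C\leftarrow Q$ with $P,C\in\boldsymbol Z$ and $Q\notin\boldsymbol Z$, append $Q$.
- **Step B.** If $\boldsymbol Z$ has an ear, append its interior, beginning with its collider if it has one.
- **Step C.** Return $\boldsymbol Z\setminus\{T\}$.

For a trace, take the graph consisting of $A\leftarrow T\to B$ and $A\to C\leftarrow Q\to D\leftarrow B$. The second path has two colliders, so $H(T)=\{A,B\}$, although the moral graph has no cut vertex. Now add a vertex $E$ with parents $A,B,Q$. Step B appends $E$, Step A appends $Q$, and Step B appends $C$ and then $D$. One additional variable has brought the entire network into the hull.

### 4.2 The lasso never leaves the hull

**Proposition 1:** Let $\boldsymbol Z\supseteq\{T\}\cup PC(T)$ be closed. In every network on $G$:

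a. Each $X\notin\boldsymbol Z$ is independent of $\boldsymbol Z$, either marginally or given a single feature $Y\in\boldsymbol Z$.

b. Each $X\in\boldsymbol Z$ is independent of the rest of $\boldsymbol Z$ given its Markov blanket in the induced graph $G[\boldsymbol Z]$.

**Proof:** Call $Y\in\boldsymbol Z$ an *anchor* of $W\notin\boldsymbol Z$ if some collider-free path from $W$ to $Y$ meets $\boldsymbol Z$ only in $Y$. Anchors have three properties.

- A vertex has at most one anchor. Given paths to two anchors, follow the first from its anchor until it meets the second, then follow the second to its anchor. Only the meeting point can be a collider, so this would be an ear.
- If $W\to W'$ with both vertices outside $\boldsymbol Z$, then $W'$ inherits any anchor of $W$. Prepend $W'$ to the path, or shorten the path if it already contains $W'$.
- Every ancestor of $\boldsymbol Z$ outside $\boldsymbol Z$ has an anchor.

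Also, $T$ is never an anchor, because its neighbors lie in $\boldsymbol Z$.

(a) Let $\boldsymbol N$ be the set of anchors of $X$, so $|\boldsymbol N|\le1$. Restrict $G$ to the ancestors of $\boldsymbol Z\cup\{X\}$. Let $\boldsymbol D$ consist of the vertices outside $\boldsymbol Z$ that have no anchor or have their anchor in $\boldsymbol N$. Then $X\in\boldsymbol D$. By Property 1, it suffices to show that if the family of a vertex $C$ meets $\boldsymbol D$, it lies in $\boldsymbol D\cup\boldsymbol N$.

Suppose $C\in\boldsymbol Z$. Then $C$ is the anchor of a parent in $\boldsymbol D$, so $C\in\boldsymbol N$. By (C1), all parents of $C$ are outside $\boldsymbol Z$. They have anchor $C$ and so belong to $\boldsymbol D$.

Suppose $C\notin\boldsymbol Z$. If $C\in\boldsymbol D$, its parents in $\boldsymbol Z$ lie in $\boldsymbol N$, and its other parents lie in $\boldsymbol D$ by inheritance. If $C\notin\boldsymbol D$, then $C$ has an anchor $Y'\notin\boldsymbol N$ and a parent $W\in\boldsymbol D$. By inheritance and uniqueness, $W$ has no anchor. Hence neither $W$ nor $C$ is an ancestor of $\boldsymbol Z$, and $C$ has a directed path to $X$ that avoids $\boldsymbol Z$. But then $X$ inherits $Y'$, a contradiction.

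(b) Restrict $G$ to the ancestors of $\boldsymbol Z$. Each family either lies in $\boldsymbol Z$, or consists of vertices with a common anchor $Y$ and possibly $Y$ itself. A walk in the moral graph that leaves $\boldsymbol Z$ at $Y$ can therefore return only at $Y$. So every path between members of $\boldsymbol Z$ is a path in the moral graph of $G[\boldsymbol Z]$, and Property 1 applies. □

For any $\boldsymbol Z$, an ear exists exactly when some outside vertex has two anchors, and the proof shows how to extract one. Anchors can be found by graph search, so Algorithm 1 runs in polynomial time.

**Theorem 1:** In every discrete or Gaussian network on $G$, and for every $\lambda>0$, all features selected by the lasso belong to $H(T)$.

**Proof:** Let $\boldsymbol Z=H(T)\cup\{T\}$. Let $f^*$ minimize $L$ among predictors that use only $H(T)$. Applied to the marginal distribution of $\boldsymbol Z$, Property 3 gives a function $r$ of $\boldsymbol Z$ satisfying (1) on $H(T)$.

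For $X\notin\boldsymbol Z$, Proposition 1(a) shows that $u_X=E[r\mid X]$ is either zero or equal to $E[u_Y\mid X]$ for some $Y\in H(T)$. In our networks, a nonzero centered function of $Y$ is not a function of $X$, so conditioning on $X$ strictly reduces its norm. Hence $\|u_X\|<\lambda$.

For any predictor $f$, the subgradient inequality now gives

$$L(f)-L(f^*)\ \ge\ \sum_{X\ne T}\big(\lambda\|f_X\|-\langle u_X,f_X\rangle\big)\ \ge\ \sum_{X\notin\boldsymbol Z}\big(\lambda-\|u_X\|\big)\|f_X\| .$$

Every minimizer therefore vanishes outside $H(T)$. □

### 4.3 The whole hull can be selected

**Theorem 2:** Let $T$ take the values $\pm1$. Let $\ell(T,s)=\varphi(Ts)$, where $\varphi\ge0$ is convex and twice differentiable at $0$, with $\varphi'(0)<0<\varphi''(0)$. For every $G$ and $T$, there are finite state spaces for the features, a penalty $\lambda>0$, and a nonempty open set of discrete networks on $G$ in which every minimizer of $L$ has support exactly $H(T)$. Almost all of these networks are faithful.

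For squared loss and any $\delta>0$, one can also require $\|f-m\|^2<\delta\operatorname{Var}(m)$. Here $f$ is the lasso predictor and $m=E[T\mid\boldsymbol V\setminus\{T\}]$.

The proof is in the Appendix. The theorem covers the squared, logistic, exponential and squared hinge losses. Its last assertion shows that the whole hull can be selected even when the lasso is close to the best possible predictor.

**Corollary 1:** For these losses, a feature is selected in some faithful discrete network on $G$ if and only if it belongs to $H(T)$. In particular, the lasso always stays inside $MB(T)$ if and only if $MB(T)\cup\{T\}$ is closed.

The hull can be large in a sparse graph. Let $T=X_0\to X_1$, and give $X_i$ the parents $X_{i-1},X_{i-2}$ for $2\le i\le n$. Then $MB(T)=\{X_1,X_2\}$, whereas $H(T)$ contains all $n$ features. On the other hand, cycles with enough colliders are harmless.

**Corollary 2:** If every undirected cycle of $G$ has at least four colliders, then $H(T)=MB(T)$ for every target.

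**Proof:** Span $MB(T)\cup\{T\}$ by a tree consisting of the edges at $T$ and one edge from each remaining spouse to a child of $T$. A failure of (C1) gives a non-tree edge, and a failure of (C2) gives an ear. Either forms a cycle with a tree path.

All tree edges point into $T$ or a child of $T$, so only those vertices of the tree path can be colliders of the cycle. The tree path contains at most two children of $T$, and none if $T$ is a collider. The cycle thus has at most three colliders. □

## 5. The ordinary lasso in Gaussian networks

A Gaussian feature contributes only one direction to the predictor, and some members of the hull may then be unselectable. We can still decide exactly when the lasso stays inside the Markov blanket. Put $\boldsymbol M=MB(T)\cup\{T\}$, and call a collider-free ear of $\boldsymbol M$ a *bridge*.

**Definition 5: Obstruction.** An obstruction is a subgraph of $G$, not necessarily induced, of one of three kinds.

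- **(O1)** An ear of $\boldsymbol M$ with exactly one collider.
- **(O2)** A bridge, or a single edge within $MB(T)$, that contains an edge $P\to C$, together with an edge $Q\to C$ from a further vertex $Q\notin\boldsymbol M$.
- **(O3)** Three paths that start at one vertex $X\notin\boldsymbol M$, are otherwise disjoint, and meet $\boldsymbol M$ exactly in their last vertices, such that no vertex has two parents in their union.

**Theorem 3:**

a. If there is no obstruction, the lasso selects only members of $MB(T)$, in every Gaussian network on $G$ and for every $\lambda>0$. In a faithful network it selects exactly $MB(T)$ for all sufficiently small $\lambda$.

b. If there is an obstruction, then in a nonempty open set of Gaussian networks on $G$ the lasso selects a feature outside $MB(T)$ for all sufficiently small $\lambda>0$.

The proof is in the Appendix. As an illustration, let $X$ influence $T$ through $k$ mediators, $X\to A_i\to T$, with no other edges. The Gaussian lasso can select $X$ exactly when $k\ge3$. With all arrows reversed, the threshold is $k\ge2$. In discrete networks it is $k\ge2$ in both cases.

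The elastic net (Zou and Hastie, 2005) adds $\frac\mu2\sum_X\|f_X\|^2$ to $L$. Its known tendency to select correlated features together takes an extreme form here.

**Proposition 2:** Fix $\mu>0$. In almost every Gaussian network on $G$, and for all sufficiently small $\lambda$, the elastic net selects exactly the features joined to $T$ by a path.

**Proof:** The other features are jointly independent of the component of $T$, so they receive coefficient zero. Let $X$ be joined to $T$. At $\lambda=0$, its coefficient $\beta_X$ is a rational function of the network parameters. By Property 4, it suffices to show that this function is not identically zero.

Keep only the edges of one path from $T$ to $X$, with unit weights and unit error variances. Let $\Omega$ be the precision matrix, and put $v_Y=\operatorname{Cov}(T-f,Y)$ for $Y\in\boldsymbol V$. Then $\Omega v=e_T-\beta$, where $e_T$ is a coordinate vector and $\beta_T=0$. Optimality gives $\beta_Y=D_Yv_Y$ for each feature, with $D_Y=1/(\mu\operatorname{Var}Y)$. Thus $(\Omega+D)v=e_T$, where $D$ is diagonal and $D_T=0$.

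Eliminating a collider $C$ from this system leaves the nonzero entry $1-1/(1+D_C)$ between its parents. After all colliders are eliminated, the matrix on the path is positive definite and tridiagonal, with nonzero entries next to the diagonal. The corner entry of its inverse is nonzero. Hence $v_X\neq0$ and $\beta_X\ne0$. □

## 6. Discussion

### 6.1 Main findings

The output of the lasso has a causal reading: every selected feature belongs to the hull. For discrete networks, no smaller set determined by the graph has this property.

The hull lies between the Markov blanket and the connected component of the target. These two sets correspond to the strongly relevant features and to all relevant features in the account of Aliferis et al. (2010a). Sound Markov blanket algorithms return the first set. The elastic net with a small lasso penalty generically returns the second in Gaussian networks, which is consistent with the scattered feature sets those authors report.

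### 6.2 Limitations and open problems

Our results concern population solutions, and Theorem 2 is a worst-case statement. Its networks have large state spaces and a weak overall signal. It does not say how much of the hull is selected for typical parameters.

For binary features, we prove only that the hull is an upper bound. For Gaussian networks, we decide whether the lasso can leave the blanket, but we do not list every variable it can then reach. Theorem 1 also does not cover a lasso fitted to arbitrary numerical codes of features with three or more states.

## Appendix A.

### Proof of Theorem 2

In view of (1), we need a residual whose conditional expectations have the same norm at every member of the hull. We build small binary networks in which the squared norms approximate the indicator of a prescribed set. Squared norms add when independent networks are combined, and a combinatorial lemma lets us make the totals equal.

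Fix a run of Algorithm 1. A vertex is *older* than another if it was listed earlier. A *route* is a path starting at $T$ in which every collider is older than every non-collider that follows it. The last vertex counts as a non-collider.

**Lemma 1:** At every stage, for each $Y\in\boldsymbol Z$ and $W\in\boldsymbol V\setminus\{T,Y\}$, some route in $\boldsymbol Z$ ends at $Y$ and either avoids $W$ or has $W$ as a collider. Moreover, when Step A appends $Q$, some route ends with $\to C\leftarrow Q$.

**Proof:** Initially, routes with at most one edge suffice. Existing routes remain routes, so only new vertices $Y$ need attention.

Suppose Step A appends $Q$ because of $P\to C\leftarrow Q$. If $W\neq C$, append $Q$ to a route for the pair $(C,W)$. If $W=C$, take a route for $(P,C)$. If it avoids $C$, append $C$ and $Q$. Otherwise cut it at the collider $C$ and append $Q$. In each case the only new non-collider is the youngest vertex $Q$, so the result is a route. The case $W=C$ also proves the last assertion.

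Suppose Step B appends the interior of an ear containing $Y$. One of the two stretches from an endpoint of the ear to $Y$ avoids $W$. Append that stretch to a route for its endpoint and $W$. The result is a route, because the new vertices are younger than all old ones and the collider of the ear, if any, is the oldest new vertex. □

A *probe* is a subgraph of $G$ that is a tree and whose vertices are partitioned into subtrees $S_0,\dots,S_k$ and single vertices $C_1,\dots,C_k$, with $k\ge0$, as follows.

- **(P1)** $T\in S_0$, and $T$ has exactly one neighbor in the probe.
- **(P2)** In the probe, $C_i$ has exactly two neighbors: a parent in $S_{i-1}$ and a parent in $S_i$. Every other vertex has at most one parent.
- **(P3)** $C_i$ is older than every vertex of $S_i\cup\dots\cup S_k$.

The *head* of the probe is the nonempty set $S_k\setminus\{T\}$. Every route with at least one edge is a probe, with its colliders as the $C_i$. For a vector $y$, write $y(S)=\sum_{X\in S}y_X$.

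**Lemma 2:** At any stage, let $y\in\mathbb R^{\boldsymbol Z\setminus\{T\}}$. Suppose $y(S)\ge0$ for the head $S$ of every probe in $\boldsymbol Z$, and $y(\boldsymbol Z\setminus\{T\})\le0$. Then $y=0$.

**Proof:** We use induction on the stages. Initially every singleton is a head, and the claim follows.

After Step A, the set $\{Q\}$ is a head by Lemma 1. So $y_Q\ge0$ and the old coordinates have nonpositive sum. They vanish by induction, and then so does $y_Q$.

Suppose Step B uses an ear $W_0,W_1,\dots,W_{n+1}$ of the old set $\boldsymbol Z$. Neither endpoint is $T$. Fix $j\in\{0,\dots,n\}$ and split the interior into three sets:

- $I$ is the sequence $W_1,\dots,W_j$, truncated just after the collider if it contains the collider.
- $I'$ is the sequence $W_n,\dots,W_{j+1}$, truncated in the same way.
- $O$ is the rest of the interior.

If $O$ is nonempty, it is the head of a route: reach the appropriate endpoint by Lemma 1, and continue along the ear through the collider to the end of $O$. Hence $y(O)\ge0$.

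Take any probe in the old set, with head $S$. Attach $I$ along the ear if $W_0\in S$, and attach $I'$ if $W_{n+1}\in S$. The result is again a probe. Indeed, the new vertices are younger than all the $C_i$, and each has at most one parent. If an endpoint acquires a parent, it had none in $\boldsymbol Z$, because Step A was not applicable.

Define $y'$ on the old features by adding $y(I)$ to the coordinate $W_0$ and $y(I')$ to the coordinate $W_{n+1}$. The preceding paragraph shows that $y'(S)\ge0$ for every old head. The sum of $y'$ equals the sum of $y$ minus $y(O)$, so it is nonpositive. By induction $y'=0$, which also forces $y(O)=0$.

Thus $y$ vanishes at the old features other than the two endpoints, and $y_{W_0}+\dots+y_{W_j}=0$. Since $j$ was arbitrary, $y$ vanishes at $W_0,\dots,W_n$. Then $y'=0$ gives $y_{W_{n+1}}=0$. □

From now on, consider all probes in $H(T)\cup\{T\}$. Number the members of $H(T)$ as $1,2,\dots$ from youngest to oldest. For $R>1$, put $\eta_X=R^{i}$ when $X$ has number $i$.

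**Lemma 3:** For each $\xi>0$ there is an $R$ with the following property. Every probe, with $T$ removed, carries a strictly positive network of binary variables, together with centered functions $t,r$ of those variables, such that

$$t=r+\sum_X\eta_X\,E[r\mid X] \tag{2}$$

and:

1. $\|E[r\mid X]\|^2$ is within $\xi$ of $1$ on the head, and within $\xi$ of $0$ elsewhere.
2. $\|r\|^2\le\xi\|t\|^2$.
3. Let $N$ be the neighbor of $T$ in the probe. If $N\to T$, then $t$ is a function of $N$. If $T\to N$, then $t$ is a function of $N$ and its other parent in the probe, if any, and has mean zero given that parent.

**Proof:** We first solve an idealized problem with vectors. Take $a>b>0$ with $a^2+b^2=1$ and $(b/a)^2<\xi/2$. Let $e_0,\dots,e_k$ be orthonormal. Put $x_X=e_i$ for features $X\in S_i$, and $x_{C_i}=ae_{i-1}+be_i$. Let $d_i=1+\sum_{X\in S_i\setminus\{T\}}\eta_X$.

Starting from $\rho_k=1$ and $\gamma_{k+1}=0$, define for $i=k,\dots,1$

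$$\gamma_i=-\frac{d_i\rho_i+a\gamma_{i+1}}{b},\qquad \rho_{i-1}=\frac{\gamma_i/\eta_{C_i}-b\rho_i}{a}.$$

Let $r=\sum_i\rho_ie_i$, so that $\langle r,x_{C_i}\rangle=\gamma_i/\eta_{C_i}$, and put

$$t=r+\sum_X\eta_X\langle r,x_X\rangle x_X. \tag{3}$$

For $i\ge1$, the coefficient of $e_i$ in $t$ is $d_i\rho_i+b\gamma_i+a\gamma_{i+1}=0$. Hence $t=\tau e_0$ for some $\tau$.

Let $R\to\infty$ with $a,b$ fixed. By (P3), $d_j\le|\boldsymbol V|\,\eta_{C_i}/R$ for $j\ge i$. Downward induction on $i$ gives

$$\gamma_i=O(d_i+\dots+d_k),\qquad \gamma_i/\eta_{C_i}\to0,\qquad \rho_{i-1}\to(-b/a)^{k-i+1}.$$

So $\langle r,x_X\rangle^2$ equals $1$ on the head and is eventually below $\xi/2$ elsewhere. Also, $r$ stays bounded, while (3) gives $\tau\rho_0=\langle t,r\rangle\ge R$. Hence $|\tau|\to\infty$. Fix $R$ so large that, for all of the finitely many probes, these bounds hold and $\|r\|^2<\xi\|t\|^2/2$.

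We now approximate the vectors by bits. Take independent bits $\zeta_0,\dots,\zeta_k$ with $\Pr(\zeta_i=1)=\theta(b/a)^{2i}$. Give each feature in $S_i$ the value $\zeta_i$, and give $C_i$ the value $\max(\zeta_{i-1},\zeta_i)$. This distribution factorizes according to the probe without $T$. Each nonempty $S_i\setminus\{T\}$ has a unique root, which draws $\zeta_i$, and its other vertices copy their parents. If $S_0=\{T\}$, then $C_1$ draws $\zeta_0$ privately.

We have $\max(\zeta_{i-1},\zeta_i)=\zeta_{i-1}+\zeta_i-\zeta_{i-1}\zeta_i$. As $\theta\to0$, the product has norm $O(\theta)$, while each bit has standard deviation of order $\sqrt\theta$. The Gram matrix of the standardized features therefore tends to that of the vectors $x_X$. This remains true if each vertex flips its output independently with a sufficiently small positive probability. These flips make the distribution strictly positive.

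Let $x_X$ now denote the standardized bit at $X$. If $N\in S_0$, put $t=\tau x_N$. Otherwise $N=C_1$ has a parent $N'\in S_1$, and we put

$$t=\frac{\tau}{a}\big(x_N-\langle x_N,x_{N'}\rangle x_{N'}\big).$$

In the idealized problem, both expressions equal $\tau e_0$. For centered $g$ and binary $X$, we have $E[g\mid X]=\langle g,x_X\rangle x_X$. Hence assertion 3 holds, and (3) is the same equation as (2).

Define $r$ by solving (3). If $\Gamma$ is the Gram matrix, the inner products $\langle r,x_X\rangle$ solve a linear system with matrix $\mathrm{Id}+\Gamma\operatorname{diag}(\eta)$. This matrix is invertible for every positive semidefinite $\Gamma$. So these inner products, $\|r\|$ and $\|t\|$ all tend to their idealized values. Assertions 1 and 2 follow for small $\theta$. □

*Combining the probes.* Index the probes by $j$, and let $t_j,r_j$ be given by Lemma 3. Let $q_j\in\mathbb R^{H(T)}$ have entries $\|E[r_j\mid X]\|^2$, with zeros outside the probe. We claim that for all small enough $\xi$ there are weights $\omega_j\ge0$ with

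$$\sum_j\omega_jq_j=\mathbf 1 .$$

Otherwise, along a sequence $\xi\to0$, Farkas' lemma gives unit vectors $y$ with $y\cdot q_j\ge0$ for all $j$ and $y\cdot\mathbf 1<0$. A limit point of these vectors contradicts Lemma 2. Fix such a $\xi$, with $\xi<\delta$.

Run the networks of all probes independently. Let the value of each feature be the tuple of its bits, together with one private fair bit. The resulting distribution $P_0$ is strictly positive and factorizes according to $G$ with $T$ removed.

Put $t=\sum_j\sqrt{\omega_j}\,t_j$ and $r=\sum_j\sqrt{\omega_j}\,r_j$. By independence, (2) still holds and $\|r\|^2\le\xi\|t\|^2$. Moreover, $\|E[r\mid X]\|$ equals $1$ on $H(T)$ and $0$ elsewhere. By Property 3, the predictor $g^*=t-r$ minimizes

$$J(g)=\tfrac12E_0(t-g)^2+\sum_X\|g_X\|.$$

Its components are $\eta_XE[r\mid X]$, so its support is $H(T)$. The minimizer is unique, because positivity of $P_0$ makes $J$ strictly convex.

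*Attaching the target.* By assertion 3 of Lemma 3, we can write $t=h_T+\sum_Ch_C$, where $C$ ranges over the children of $T$. Here $h_T$ is a function of the parents of $T$. Each $h_C$ is a function of $C$ and its parents other than $T$, and has mean zero given those parents.

For small $\varepsilon>0$, give $T$ the conditional distribution $\frac12(1+\varepsilon Th_T)$. Multiply the conditional distribution of each child $C$ by $1+\varepsilon Th_C$, which preserves its total mass. This defines a discrete network on $G$ with joint distribution

$$P_\varepsilon=\tfrac12P_0\,(1+\varepsilon Th_T)\prod_C(1+\varepsilon Th_C).$$

Its marginal on the features tends to $P_0$, and $m=\varepsilon t+O(\varepsilon^2)$.

Write $\alpha=-\varphi'(0)$ and $\kappa=\varphi''(0)$. Set $\lambda=\alpha\varepsilon$ and $f=(\alpha\varepsilon/\kappa)g$. For each $g$, Taylor expansion gives

$$\frac{\kappa}{\alpha^2\varepsilon^2}\big(L(f)-\varphi(0)\big)\ \longrightarrow\ J(g)-\tfrac12E_0t^2 .$$

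By Property 4, all rescaled minimizers tend to $g^*$. For small $\varepsilon$ their supports contain $H(T)$, and by Theorem 1 they equal $H(T)$.

For squared loss, $\alpha=\kappa=1$, and $\|f-m\|^2/\operatorname{Var}(m)$ tends to $\|r\|^2/\|t\|^2<\delta$.

Fix a small $\varepsilon$. Property 4 and Theorem 1 extend both conclusions to all networks on $G$ near $P_\varepsilon$. Property 2 gives the assertion about faithfulness. □

### Proof of Theorem 3

**(a)** Assume there is no obstruction. Let $F$ be the union of all bridges, and let $\boldsymbol Z$ consist of $\boldsymbol M$ and the vertices of $F$.

*Step 1: If $P\to C$ is an edge of a bridge, then $C$ has no other parent in $G$.* Write the bridge as $A\cdots P\to C\cdots A'$. From $C$ onward it is directed toward $A'$. Let $Q\neq P$ be a parent of $C$. Then $Q\neq T$, since otherwise both $P$ and $C$ would lie in $\boldsymbol M$. By acyclicity, $Q$ is not on the stretch from $C$ to $A'$. Each remaining case gives an obstruction.

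- If $Q$ precedes $P$ on the bridge, shortcut the bridge along $Q\to C$. With the edge $P\to C$, this is (O2).
- If $Q$ is off the bridge and outside $\boldsymbol M$, we have (O2).
- If $Q\in MB(T)$ is off the bridge and $C\neq A'$, then $A\cdots P\to C\leftarrow Q$ is (O1).
- If $Q\in MB(T)$ is off the bridge and $C=A'$, then $P\notin\boldsymbol M$, and the edges $Q\to C$ and $P\to C$ form (O2).

*Step 2: Different bridges have disjoint interiors.* By Step 1, no vertex has two parents in $F$, so $F$ is a forest. Suppose an interior vertex had three edges in $F$. Following their bridges to $\boldsymbol M$ would give (O3). So every interior vertex has degree two in $F$, and its bridge is unique.

*Step 3: $\boldsymbol Z$ is closed, and every edge of $G[\boldsymbol Z]$ at an interior vertex belongs to $F$.* Let $\pi$ be an ear of $\boldsymbol Z$, or an edge of $G[\boldsymbol Z]$ with an endpoint outside $\boldsymbol M$. At each endpoint outside $\boldsymbol M$, prolong $\pi$ along that endpoint's bridge until it reaches $\boldsymbol M$.

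The prolongations can be chosen to give a path. If both endpoints are interior to the same bridge, move away from each other. Otherwise, use Step 2 and choose the directions so that the two final vertices differ. By Step 1, no new collider appears. The result is an ear of $\boldsymbol M$, and it is a bridge because (O1) is excluded. Hence $\pi$ lies in $F$. This proves (C2) and the assertion about edges.

For (C1), suppose $P\to C\leftarrow Q$ with $P,C\in\boldsymbol Z$ and $Q\notin\boldsymbol Z$. Then neither $P$ nor $C$ is $T$. By Step 1 the edge $P\to C$ is not in $F$, so it lies within $MB(T)$. This gives (O2), a contradiction.

*Step 4: No interior vertex is selected.* By Step 3 and Theorem 1, the minimizer is supported in $\boldsymbol Z$. Standardize all variables. Let $W$ be an interior vertex with bridge neighbors $W_1,W_2$, and put $\rho_i=\langle W,W_i\rangle$. Step 1 and the Markov condition make $W_1$ and $W_2$ independent given $W$, so their correlation is $\rho_1\rho_2$.

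By Steps 1 and 3, the Markov blanket of $W$ in $G[\boldsymbol Z]$ is $\{W_1,W_2\}$. Proposition 1(b) gives

$$E[W\mid\boldsymbol Z\setminus\{W\}]=\frac{\rho_1(1-\rho_2^2)W_1+\rho_2(1-\rho_1^2)W_2}{1-\rho_1^2\rho_2^2}.$$

The absolute values of the two coefficients sum to

$$\frac{|\rho_1|+|\rho_2|}{1+|\rho_1\rho_2|}<1 .$$

If $W$ had a nonzero lasso coefficient, replacing $W$ by this conditional expectation would strictly reduce the penalty. By Jensen's inequality it would not increase the loss. So the support lies in $MB(T)$.

As $\lambda\to0$, the lasso coefficients tend to the regression coefficients $\beta^*$ of $T$ on all features. In a faithful network, their support is exactly $MB(T)$. This proves (a).

**(b)** Call the vertices of the obstruction that lie in $MB(T)$ its *ends*. We define a base model that uses only the edges of the obstruction. All variables have variance one, parentless variables are independent, and noiseless equations are allowed for now. Unless stated otherwise, a vertex with a parent copies that parent.

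- For (O1), let the collider $X$ be the standardized sum of its parents. The ends $A,A'$ are independent, and $X=(A+A')/\sqrt2$.
- For (O2), let $C=(P+Q)/\sqrt2$ and $X=Q$. Then $X=\sqrt2A'-A$, where $A$ is the end on the side of $P$ and $A'$ is the end on the side of $C$.
- For (O3), give the three edges at $X$ correlation $1/\sqrt2$. The ends have pairwise correlation $1/2$, and the regression of $X$ on them has three coefficients equal to $1/(2\sqrt2)$.

In each case the covariance matrix of $MB(T)$ is nonsingular. Let $w$ be the vector of standardized regression coefficients of $X$ on $MB(T)$. It is supported on the ends, and $\sum_Y|w_Y|>1$. By negating ends we obtain finitely many base models, which realize every sign pattern of $w$ on the ends.

No edge of an obstruction enters $T$ or a child of $T$, because the families of those vertices lie in $\boldsymbol M$. In all base models, these vertices therefore have error variance one. Add small errors to the noiseless equations, and give each edge $Y\to Y'$ outside the obstruction a small weight $a_{YY'}$. For $Y\in MB(T)$, the coefficient $\beta^*_Y$ has the sign $s_Y$ of

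$$a_{YT}+a_{TY}-\sum_Ca_{TC}\,a_{YC},$$

where absent edges have weight zero. This expression is minus the $(T,Y)$ entry of the precision matrix. It is nonzero for generic weights, and it does not depend on the choice of base model.

Take the perturbation small enough for all base models. Then choose the base model in which $w$ has the signs $s$ on the ends. By continuity, the perturbed network satisfies $w\cdot s>1$. This inequality and the signs $s$ persist on an open set of Gaussian networks on $G$.

The rest is the usual necessity argument for the irrepresentable condition. For small $\lambda$, the lasso coefficients on $MB(T)$ have signs $s$. By (1), $\langle T-f,Y\rangle=\lambda s_Y$ for each standardized $Y\in MB(T)$.

Suppose the lasso were supported in $MB(T)$. Then $T-f$ would be a linear combination of $MB(T)$ plus a variable orthogonal to all features. For standardized $X$, this gives $\langle T-f,X\rangle=\lambda\,w\cdot s>\lambda$, contradicting (1). □
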